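\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\alg}{SpectralMIPS}

\title{Spectrum-Optimal Maximum Inner Product Search\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Inner Product Search (MIPS) asks which of $n$ atoms in $\mathbb{R}^d$ has the largest inner product with a query.
Bandit algorithms solve it to normalized accuracy $\eps$, without preprocessing, by reading about $1/\eps^2$ coordinates of each atom.
Their benchmark datasets, however, are built from matrix factorizations, so each atom carries information about the others.
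We ask how many reads this information can save, and give an answer that is tight up to logarithmic factors.
If the $n\times d$ matrix $X$ of coordinate-wise products is bounded and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $XX^T/d$, our algorithm \alg{} needs
\[
\tilde O\Big(\frac n\eps+\sum_k\min\Big\{n+\frac1{\eps^2},\ \frac{\lambda_k}{\eps^2}\Big\}\Big)
\]
reads. It does not know the spectrum, assumes no incoherence, and is correct with high probability on every bounded input.
When $d\ge\eps^{-2}$, we prove a matching lower bound for every spectrum with $\lambda_1\geq3\eps$.
For large $n$, the cost per atom falls from $1/\eps^2$ to $r+1/\eps$ at rank $r$, and to $1/\eps$ for factor models with unit-norm factors of any dimension.
We also show that the bandit formulation is itself lossy: every algorithm that samples coordinates uniformly is polynomially worse.
Finally, we give a gap-dependent bound for exact MIPS and a variant that achieves the quadratic saving in running time.
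\end{abstract}

\section{Introduction}

In Maximum Inner Product Search (MIPS), the input is a query $\mathbf q\in\mathbb R^d$ and atoms $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$, and the desired output is
\begin{equation}\label{eq:mips}
i^*=\argmax_{i\in[n]}\ \mathbf v_i^T\mathbf q .
\end{equation}
Exhaustive search reads all $nd$ entries. The BanditMIPS algorithm of Tiwari et al.\ \cite{tiwari} regards each atom as an arm, and the product $q_Jv_{iJ}$ at a random coordinate $J$ as a reward. It discards an atom with normalized gap $\Delta_i$ after $\tilde O(1/\Delta_i^2)$ reads, whatever the value of $d$.\footnote{$\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $n$, $1/\eps$, $1/\delta$ and $1/\Delta$. Logarithms are natural unless a base is shown.}

A quadratic cost is unavoidable for unrelated arms. The atoms in the recommendation datasets of \cite{tiwari} are closely related: the Movie Lens and Netflix matrices are completed using factorizations with 15 and 100 factors. This suggests a question. \emph{How much cheaper does MIPS become if an algorithm may learn the structure of the atoms while it answers the query?} The learning must be paid for in reads. Moreover, what is learned cannot be trusted, since the best atom may be the only one that does not resemble the others.

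We show that the answer is determined by the singular values of the data. Our algorithm, \alg, estimates all $n$ normalized inner products to within $\eps$ using $\tilde O(n/\eps+\Phi_\eps)$ reads, where $\Phi_\eps$ is the log-determinant in Equation \eqref{eq:phi} (Theorem \ref{thm:upper}). This is optimal up to logarithmic factors for essentially every spectrum, even among algorithms that are told the spectrum (Theorem \ref{thm:lower}). For exact MIPS on data of rank $r$, the bound $\sum_{i\ne i^*}\Delta_i^{-2}$ is replaced by
\[
\sum_{i\neq i^*}\Big(r+\frac1{\Delta_i}\Big)+\frac r{\Delta^2},\qquad \Delta=\min_{i\neq i^*}\Delta_i .
\]
Thus the quadratic price is paid $r$ times rather than $n$ times.

At a high level, \alg{} keeps the span of a few atoms that it has read thoroughly. It predicts each new atom from this span, using the coordinates that are most informative about it. It then corrects the prediction with random samples, whose number depends on the measured prediction error. An atom joins the span with probability proportional to that error.

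We also develop two extensions. First, we show that steering the coordinates is necessary. At rank about $1/\eps$, algorithms that pull uniformly random coordinates need $\tilde\Omega(\eps^{-3/2})$ reads per atom, while \alg{} needs $\tilde O(\eps^{-1})$ (Theorem \ref{thm:pull}). Second, we give a variant whose total running time on factor models is $\tilde O(n/\eps+\eps^{-6})$, which is optimal for large $n$ (Theorem \ref{thm:time}).

\subsection{Related work}

\textbf{Coordinate sampling:}
BoundedME \cite{liu}, BanditMIPS \cite{tiwari} and bandit nearest neighbor search \cite{bagaria} estimate each arm from its own samples. Correlated and covariance-adaptive methods \cite{baharav,saad} replace the variance of an arm by the variance of a comparison between arms. The variance of a difference of two atoms can be constant even at rank two, and methods that draw their coordinates uniformly are limited by Theorem \ref{thm:pull} however they combine the samples. General matrix-vector estimators also spend $\tilde O(n/\eps^2)$ time per query \cite{carmon}.

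\textbf{Low-rank predictions:}
The closest work on finding a best row comes from language model evaluation. Zhou et al.\ \cite{zhou} impute unread scores by a low-rank factorization and observe savings empirically. Tolochinsky, Tenzer and Romano \cite{pulse} remove the bias of such predictions with sampled residuals, as we do. Their guarantee is stated in terms of an assumed bound on the residual variance. We bound the entire cost, including the cost of learning, in terms of the matrix, and prove a matching lower bound.

\textbf{Adaptive matrix completion:}
Our outer loop, which grows a subspace from selected rows, follows Krishnamurthy and Singh \cite{ks}. Their one-pass algorithm assumes exact low rank and incoherence on one side. Their algorithm for general matrices has excess error $\eta\|X\|_F$ at a cost proportional to $\eta^{-4}$, which is too slow a rate to improve on $1/\eps^2$ here.

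\textbf{Quadratic speedups over Monte Carlo:}
Hutch++ \cite{hutch} improves trace estimation from $1/\eps^2$ to $1/\eps$ matrix-vector products by removing a low-rank part. In our model, computing one such product is already the whole problem. Kernel thinning \cite{dm,carrell} finds $\tilde O(1/\eps)$ columns that preserve all row averages of a bounded positive semidefinite kernel matrix, so the $n/\eps$ rate is known in that case. Thinning needs kernel evaluations between columns, which are not supplied in MIPS. Appendix \ref{app:related} credits the other tools that we use.

\section{Preliminaries and Notation}

Let $n\ge2$ and let $X$ be the $n\times d$ matrix with entries $x_{ij}=q_jv_{ij}$. As in the bounded setting of \cite{tiwari}, we assume after rescaling that $|x_{ij}|\le1$. A \emph{read} reveals one entry of $X$. We write $\mu_i=\mathbf v_i^T\mathbf q/d$ and $\Delta_i=\mu_{i^*}-\mu_i$, and call atom $i$ \emph{$\eps$-optimal} if $\Delta_i\le\eps$. Throughout, $\eps,\delta\in(0,1/2]$ and $L=\log\frac n{\eps\delta}$. The letters $c$ and $C$ denote positive absolute constants.

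The \emph{spectrum} of $X$ is the sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$ of eigenvalues of $XX^T/d$. Its sum is at most $n$. Define
\begin{equation}\label{eq:phi}
N=n+\eps^{-2},\qquad \theta=N\eps^2=1+n\eps^2,\qquad
\Phi_\eps=N\sum_{k=1}^n\log\Big(1+\frac{\lambda_k}\theta\Big).
\end{equation}
Since $\lambda_k/\theta\le n$, the quantity $\Phi_\eps$ lies between $\log2$ and $\log(1+n)$ times $\sum_k\min\{N,\lambda_k/\eps^2\}$. The function $\theta\mapsto\theta\log(1+\lambda/\theta)$ is nondecreasing. Hence $\Phi_{\eps/2}\le4\Phi_\eps$ and, by eigenvalue interlacing, deleting atoms cannot increase $\Phi_\eps$.

Let $\nu=\sum_k\sqrt{\lambda_k/n}=\|X\|_*/\sqrt{nd}$ be the normalized nuclear norm. From $\log(1+z)\le\min\{z,\sqrt z\}$ we obtain, for every integer $r\ge0$,
\begin{equation}\label{eq:phibounds}
\Phi_\eps\le Nr\log(1+n)+\frac1{\eps^2}\sum_{k>r}\lambda_k,
\qquad
\Phi_\eps\le\nu\Big(\frac n\eps+\frac{\sqrt n}{\eps^2}\Big).
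\end{equation}
In particular $\Phi_\eps\le n/\eps^2$. We say that the data follow a \emph{factor model} if $|q_j|\le1$ and $v_{ij}=\mathbf y_i^T\mathbf z_j$ for unknown vectors of Euclidean norm at most $1$, in any dimension. In that case $\nu\le1$, because $\|YZ^T\|_*\le\|Y\|_F\|Z\|_F$.

Our algorithms work on $m=\lceil8\eps^{-2}\log(4n/\delta)\rceil$ coordinates drawn independently and uniformly from $[d]$. We write $a_i\in[-1,1]^m$ for row $i$ of $X$ on these coordinates. Drawing the coordinates requires no reads. On $\mathbb R^m$ we use the normalized notation
\[
\avg(a)=\frac1m\sum_ja(j),\qquad \langle a,b\rangle=\frac{a^Tb}m,\qquad \|a\|^2=\langle a,a\rangle,\qquad a\otimes a=\frac{aa^T}m .
\]
If $K$ is positive semidefinite and $u$ lies in its range, then $\|u\|_K^2=\langle u,K^+u\rangle$, where $K^+$ is the pseudoinverse. Finally, $\ell=\log(10n/\delta)$.

\section{Algorithm}

\begin{algorithm}[h]
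\caption{\alg}\label{alg:main}
\textbf{Input}: Read access to $X$, accuracy $\eps$, error probability $\delta$\\
\textbf{Output}: Estimates $\hat\mu_1,\dots,\hat\mu_n$
\begin{algorithmic}[1]
\State Draw the $m$ coordinates that define $a_1,\dots,a_n$, and set $U\gets\{0\}\subset\mathbb R^m$
\For{$i=1,\dots,n$}
\State $K\gets$ the orthogonal projector onto $U$
\State $p\gets$ the result of $\lceil\dim(U)\log(1/\eps)\rceil$ steps of iteration \eqref{eq:kacz} on $a_i$ \Comment{predict}
\State $\tilde p\gets p$ with each entry clipped to $[-1,1]$
\State $\hat\mu_i\gets\avg(\tilde p)+\textsc{Mean}(a_i(J)-\tilde p(J),\,2)$, where $J\sim\mathrm{Unif}[m]$ \Comment{correct}
\State Draw a fresh $J\sim\mathrm{Unif}[m]$ and set $Z\gets(a_i(J)-\tilde p(J))^2+\min\{1,\|p-\tilde p\|^2\}$
\State With probability $Z/(5\theta)$, read all of $a_i$ and set $U\gets U+\mathrm{span}(a_i)$ \Comment{promote}
\EndFor
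\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} makes one pass over the atoms. Its accuracy rests only on the correction step, so a poor subspace $U$ can cost reads but cannot invalidate the estimates. Clipping keeps the residuals bounded, which removes the need for an incoherence assumption. The second term of $Z$ restores the part of the error that clipping hides, so that the promotion probability still reflects the distance from $a_i$ to $U$. Note that $Z\le5$ and $\theta\geq1$.

\subsection{Construction of predictions and corrections}

\textbf{Predictions:} Let $K$ be a positive semidefinite $m\times m$ matrix with columns $K_{\cdot j}$ and trace $\kappa$. To predict a vector $a$, we use the randomized Kaczmarz iteration
\begin{equation}\label{eq:kacz}
p_0=0,\qquad p_{t+1}=p_t+\big(a(j_t)-p_t(j_t)\big)\frac{K_{\cdot j_t}}{K_{j_tj_t}},\qquad \Pr(j_t=j)=\frac{K_{jj}}\kappa ,
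\end{equation}
with independent indices $j_t$. Each step uses one read. If $K=0$, all iterates are $0$.

\textbf{Corrections:} Let $R$ be a random variable with $|R|\le B$. The routine $\textsc{Mean}(R,B)$ draws $T_1$ pilot samples of $R$ and computes their mean square $\hat s^2$. It then returns the average of $T_2$ fresh samples. The sample sizes are the smallest integers with
\begin{equation}\label{eq:sizes}
T_1\ge\frac{8B\ell}\eps,\qquad T_2\ge\frac{16\ell(\hat s^2+B\eps)}{\eps^2}.
\end{equation}

\subsection{Exact search}\label{sec:exact}

To solve Equation \eqref{eq:mips} exactly when $\Delta>0$, we use successive elimination. Round $t=1,2,\dots$ runs Algorithm \ref{alg:main} on the surviving atoms, with accuracy $2^{-t}$ and error probability $\delta/(2t^2)$. It then removes each atom whose estimate is more than $2\cdot2^{-t}$ below the largest estimate. The search ends when one atom remains. Entries are cached, so none is read twice.

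\subsection{Additional speedup techniques}\label{sec:fast}

Algorithm \ref{alg:main} runs in time polynomial in $n$ and $m$, but it writes down an $m$-dimensional prediction for every atom. It therefore saves reads without saving arithmetic. The variant Fast\alg{} makes two changes, which Appendix \ref{app:time} specifies in full.

\textbf{A square-root kernel replaces clipping:} We read $h=\lceil\eps^{-2}\rceil$ independent uniformly random rows $a_i$, let $\hat S$ be the average of their matrices $a_i\otimes a_i$, and use
\begin{equation}\label{eq:kernel}
K=(\hat S+\eps^2I)^{1/2}-\eps I
\end{equation}
for all atoms. With importance sampling, this choice controls the range of the residuals as well as their variance.

\textbf{Shared coordinates make predictions implicit:} Without clipping, predictions and residuals are linear in the entries read. If all atoms use the same coordinates, these linear maps can be computed and sketched once. The work per atom is then nearly linear in its number of reads.

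\section{Theoretical Analysis}

All proofs are in Appendix \ref{app:proofs}.

\textbf{Analysis of the algorithm:}

\begin{theorem}\label{thm:upper}
For every $X\in[-1,1]^{n\times d}$, with probability at least $1-\delta$, \alg{} returns estimates with $|\hat\mu_i-\mu_i|\le\eps$ for all $i$. Its expected number of reads is at most $CL\,(n/\eps+\Phi_\eps)$.
\end{theorem}

Running the algorithm with accuracy $\eps/2$ and taking the largest estimate gives an $\eps$-optimal atom at the same order of cost. The same estimates serve for top-$k$ search.

Intuitively, each principal direction of the data can be handled in two ways. Learning it costs about $\eps^{-2}$ reads once and one further read per atom, or $N$ in total. Treating it as noise costs $\lambda_k/\eps^2$ reads. Theorem \ref{thm:upper} says that \alg{} pays the smaller price in every direction. The term $n/\eps$ pays for checking that no atom departs from its prediction on a small set of coordinates.

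\textbf{Optimality for every spectrum:} For a sequence $\lambda$, let $\mathcal X(\lambda)$ be the set of matrices in $[-1,1]^{n\times d}$ whose spectrum is termwise at most $\lambda$. In the lower bounds the query is the all-ones vector, so the atoms are the rows of $X$.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/3$ and $d\ge\eps^{-2}$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ satisfy $\lambda_1\ge3\eps$, $\sum_k\lambda_k\le n$, and $\lambda_k=0$ for $k>d$. Suppose that an algorithm returns an $\eps$-optimal atom with probability at least $0.9$, using at most $Q$ reads in expectation, on every $X\in\mathcal X(\lambda)$. Then
\[
Q\ge c\Big(\frac n\eps+\frac{\Phi_\eps(\lambda)}{\log^3n}\Big).
\]
\end{theorem}

The last two conditions on $\lambda$ hold for the spectrum of every bounded matrix. The first excludes only data in which every row has mean square below $3\eps$. Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that a single algorithm is nearly minimax optimal on all of these classes at once.

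\textbf{Dependence on the gaps:} Let $\mathcal C_t=\{i:\Delta_i\le8\cdot2^{-t}\}$, and let $X_t$ be the submatrix with these rows.

\begin{corollary}\label{cor:exact}
Suppose $\Delta>0$, and let $M$ be the number of reads made by the search in Section \ref{sec:exact}. There is an event $\mathcal E$ of probability at least $1-\delta$ on which the search returns $i^*$, such that
\[
\E[M\mathbf 1_{\mathcal E}]\le C\log\Big(\frac{4n}{\delta\Delta}\Big)\sum_{1\le t\le\log_2(8/\Delta)}\Big(2^t|\mathcal C_t|+\Phi_{2^{-t}}(X_t)\Big).
\]
With sums taken over $i\ne i^*$, this expectation is also
\begin{enumerate}
\item[(a)] $\tilde O\big(\sum_i(r+\Delta_i^{-1})+r\Delta^{-2}\big)$ if $X$ has rank $r$;
\item[(b)] $\tilde O\big(\sum_i\Delta_i^{-1}+(\sum_i\Delta_i^{-4})^{1/2}\big)$ for a factor model;
\item[(c)] $\tilde O\big(\sum_i\min\{\Delta_i^{-2},d\}\big)$ for every $X$.
\end{enumerate}
\end{corollary}

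Part (c) recovers the guarantee of BanditMIPS up to logarithmic factors, so little is lost when there is no structure to learn.

\textbf{Discussion of the bandit formulation:} A \emph{pull algorithm} accesses the data only by choosing an atom $i$ and receiving a pair $(J,x_{iJ})$ with $J$ uniform in $[d]$. We allow either of two conventions: $J$ is drawn afresh at each pull, or, as in the sampling loop of BanditMIPS, the $s$th pull of every atom uses the $s$th term of one i.i.d.\ sequence. The choice of atoms and the processing of the samples are unrestricted.

\begin{theorem}\label{thm:pull}
Let $r$ be an integer with $512\log(200n)\le r\le\eps^{-2}$, and let $d\ge r/\eps$. Suppose that a pull algorithm returns an $\eps$-optimal atom with probability at least $0.9$, using at most $Q$ pulls in expectation, on every $X\in\{-1,1\}^{n\times d}$ of rank at most $r+1$. Then
\[
Q\ge c\,\frac n\eps\sqrt{\frac r{\log n}} .
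\]
\end{theorem}

For $r=\lceil1/\eps\rceil$, $n=\lceil\eps^{-2}\rceil$ and small $\eps$, this is $\tilde\Omega(n\eps^{-3/2})$, compared with $\tilde O(n\eps^{-1})$ for \alg. The variance-optimal coordinate weights of \cite[Theorem 2]{tiwari} do not close the gap, because they are uniform on these instances.

\textbf{Running time:} We count real arithmetic operations, random draws and reads at unit cost, and charge $O(m^3)$ for the eigendecomposition of an $m\times m$ matrix. Define
\[
\Psi_\eps=n\sum_k\Big(\sqrt{1+\frac{\lambda_k}{n\eps^2}}-1\Big)\ \le\ \min\Big\{\frac{n\nu}\eps,\ \frac n{2\eps^2}\Big\}.
\]

\begin{theorem}\label{thm:time}
For every $X\in[-1,1]^{n\times d}$, with probability at least $1-\delta$, Fast\alg{} returns estimates with $|\hat\mu_i-\mu_i|\le\eps$ for all $i$. Its expected running time, including all setup, is $O\big(L^2(n/\eps+\Psi_\eps)+L^3\eps^{-6}\big)$.
\end{theorem}

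\section{Examples}

Table \ref{tab:examples} evaluates the bounds for several classes of bounded data. The upper bounds follow from Theorem \ref{thm:upper} and Equation \eqref{eq:phibounds}. For the lower bounds, consider the spectrum with $k\le\eps^{-2}$ terms equal to $n\eps^2$ and all other terms zero. It has $\Phi_\eps\ge nk\log(3/2)$. For the value of $k$ in the last column, $\mathcal X(\lambda)$ is contained in the stated class, so Theorem \ref{thm:lower} applies.

\begin{table}[h]
\centering
\caption{Optimal number of reads per atom, up to logarithmic factors, for $\eps\le1/3$ and $n,d\ge\eps^{-2}$. Here $1\le r\le\eps^{-2}$, $\eta\le1$, $1\le\nu_0\le1/\eps$, and $\alpha>1$ is fixed.}\label{tab:examples}
\vspace{.5em}
\begin{tabular}{lll}
\toprule
Data & Reads per atom & $k$\\
\midrule
Arbitrary & $1/\eps^2$ & $\lfloor\eps^{-2}\rfloor$\\
Rank at most $r$ & $r+1/\eps$ & $r$\\
Rank at most $r$, plus error of mean square $\le\eta^2$ & $r+1/\eps+\eta^2/\eps^2$ & $\max\{r,\lfloor\eta^2/\eps^2\rfloor\}$\\
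Power law $\lambda_j\le nj^{-\alpha}$ & $\eps^{-\max\{1,2/\alpha\}}$ & $\lfloor\eps^{-2/\alpha}\rfloor$\\
Nuclear norm $\nu\le\nu_0$ & $\nu_0/\eps$ & $\lfloor\nu_0/\eps\rfloor$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Factor models:} Factor models have $\nu\le1$ and contain the instances that prove the $n/\eps$ term of Theorem \ref{thm:lower}. Their optimal cost in the regime of the table is therefore $1/\eps$ reads per atom, regardless of the number of factors. When $n\ge\eps^{-5}$, Theorem \ref{thm:time} attains this rate, and the rate in the last row of the table, in running time.

\section{Conclusions and Limitations}

We determined, up to logarithmic factors, how the spectrum of the data controls the number of reads needed for MIPS without preprocessing. The saving over bandit sampling can be quadratic, and obtaining it in general requires choosing coordinates in light of earlier atoms.

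Our optimality statement concerns the worst matrix under a given spectral bound, and individual matrices may be easier. We assume bounded entries, and our cost bounds hold in expectation. We have not run experiments or optimized constants. The setup cost of Fast\alg{} limits its advantage in time to $n\gg\eps^{-4}$. At rank $r$, our bound on its work per atom is $\tilde O(\sqrt r/\eps)$, and we do not know whether the optimal $\tilde O(r+1/\eps)$ reads can be matched in time.

\appendix

\section{Additional Related Work}\label{app:related}

Iteration \eqref{eq:kacz} and its analysis are forms of those in \cite{sv,needell}. Choosing a sample size from a pilot estimate of the variance follows \cite{dklr}, and successive elimination follows \cite{evendar}. Selecting rows by squared distance to a subspace comes from \cite{drvw}. Our determinant potential is modeled on online row sampling \cite{cmp}, where each row is seen in full before it is selected. Log-determinants also measure information gain in Gaussian process bandits with a known kernel \cite{srinivas}. The link between the square root of a second-moment matrix and the nuclear norm appears in multi-task feature learning \cite{argyriou} and AdaGrad \cite{adagrad}. Lemma \ref{lem:hard} uses the usual change of measure for bandits \cite{mt}.

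For factor models with large $n$, max-norm matrix completion \cite{foygel} followed by a correction step offers another route to the number of reads in Theorem \ref{thm:upper}. That route samples uniformly, so by Theorem \ref{thm:pull} it cannot give the bound for general spectra.

\section{Proofs of Theorems}\label{app:proofs}

We use two standard facts about matrices. If $f$ is concave on $[0,\infty)$, then $S\mapsto\tr f(S)$ is concave on positive semidefinite matrices. If $0\prec S\preceq S'$, then $S^{-1/2}\succeq(S')^{-1/2}$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:sub}
With probability at least $1-\delta/2$, $|\avg(a_i)-\mu_i|\le\eps/2$ for all $i$. Moreover, for every concave $f$ with $f(0)=0$,
\[
\E\tr f\Big(\sum_ia_i\otimes a_i\Big)\le\sum_kf(\lambda_k).
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, each row fails with probability at most $2e^{-m\eps^2/8}\le\delta/(2n)$. Let $A$ be the matrix with rows $a_i$. Then $\sum_ia_i\otimes a_i=A^TA/m$ has the same nonzero eigenvalues as $AA^T/m$, whose expectation is $XX^T/d$. Jensen's inequality gives the second claim.
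\end{proof}

\begin{lemma}\label{lem:kacz}
If $K\ne0$ and $u$ lies in the range of $K$, iteration \eqref{eq:kacz} satisfies
\[
\E\|p_{t+1}-u\|_K^2\le\E\|p_t-u\|_K^2+\frac{\|a-u\|^2-\E\|p_t-u\|^2}\kappa .
\]
\end{lemma}

\begin{proof}
The vector $z=p_t-u$ lies in the range of $K$, so $z^TK^+K_{\cdot j}=z(j)$. Also $K_{\cdot j}^TK^+K_{\cdot j}=K_{jj}$. With $j=j_t$ and $\zeta=a(j)-p_t(j)$, it follows that
\[
\|p_{t+1}-u\|_K^2-\|z\|_K^2=\frac{2\zeta z(j)+\zeta^2}{mK_{jj}}=\frac{(a(j)-u(j))^2-z(j)^2}{mK_{jj}} .
\]
Average over $j$ with weights $K_{jj}/\kappa$. Coordinates with $K_{jj}=0$ have $z(j)=0$, so including them in the resulting sum can only increase it.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $|R|\le B$ and $s^2=\E R^2$.
\begin{enumerate}
\item[(a)] The mean square $\hat s^2$ of $T_1\ge8B\ell/\eps$ independent samples satisfies $s^2\le2\hat s^2+B\eps$, except with probability at most $e^{-\ell}$.
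\item[(b)] If $v\ge0$ and $s^2\le2v+B\eps$, the average of $T_2\ge16\ell(v+B\eps)/\eps^2$ independent samples is within $\eps/2$ of $\E R$, except with probability at most $2e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate if $s^2\le B\eps$. Otherwise, the multiplicative Chernoff bound for $R^2/B^2$ gives $\Pr(\hat s^2\le s^2/2)\le\exp(-T_1s^2/(8B^2))\le e^{-\ell}$. In part (b), Bernstein's inequality bounds the failure probability by $2\exp(-T_2\eps^2/(8s^2+8B\eps/3))$, and $8s^2+8B\eps/3\le16(v+B\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
First, we prove correctness. Given $\tilde p$, the variable $a_i(J)-\tilde p(J)$ is bounded by $2$ and has mean $\avg(a_i)-\avg(\tilde p)$. By Lemma \ref{lem:mean}, $|\hat\mu_i-\avg(a_i)|\le\eps/2$ except with probability $3e^{-\ell}\le\delta/(2n)$. A union bound and Lemma \ref{lem:sub} give the claim.

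Next, we examine one iteration. Let $\E_i$ denote expectation given the $m$ coordinates and everything that precedes iteration $i$. Let $s_i\le1$ be the distance from $a_i$ to the current $U$, and let $k=\dim U$. Suppose $k\ge1$. Since $K$ is a projector, $\kappa=k$ and $\|\cdot\|_K=\|\cdot\|$ on $U$. Lemma \ref{lem:kacz} with $u=Ka_i$ gives
\[
\E_i\|p_{t+1}-u\|^2\le(1-1/k)\,\E_i\|p_t-u\|^2+s_i^2/k .
\]
As $\|u\|\le1$, after $\lceil k\log(1/\eps)\rceil$ steps we have $\E_i\|p-u\|^2\le\eps+s_i^2$. By Pythagoras' theorem,
\begin{equation}\label{eq:fit}
\|a_i-p\|^2\ge s_i^2\qquad\text{and}\qquad\E_i\|a_i-p\|^2\le2s_i^2+\eps .
\end{equation}
These inequalities also hold when $k=0$.

Since $a_i(j)\in[-1,1]$, the number $\tilde p(j)$ lies between $a_i(j)$ and $p(j)$. Therefore
\begin{equation}\label{eq:clip}
\tfrac12\|a_i-p\|^2\le\|a_i-\tilde p\|^2+\|p-\tilde p\|^2\le\|a_i-p\|^2 .
\end{equation}
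Given $p$, the mean of $Z$ is thus at most $\|a_i-p\|^2$ and at least $\min\{1,\frac12\|a_i-p\|^2\}\ge s_i^2/2$. The conditional probability $\pi_i=\E_iZ/(5\theta)$ that atom $i$ is promoted satisfies
\begin{equation}\label{eq:pi}
\frac{s_i^2}{10\theta}\le\pi_i\le\frac{2s_i^2+\eps}{5\theta}.
\end{equation}

We now bound the sum of the $s_i^2$. For the analysis only, set $G_0=I$ and
\[
G_i=\begin{cases}G_{i-1}+\dfrac{a_i\otimes a_i}{\theta\pi_i}&\text{if atom $i$ is promoted,}\\[1ex] G_{i-1}&\text{otherwise.}\end{cases}
\]
The matrix $G_{i-1}$ is positive definite, maps the current $U$ to itself, and is the identity on $U^\perp$. Hence $\langle a_i,G_{i-1}^{-1}a_i\rangle\ge s_i^2$. If $s_i>0$, the matrix determinant lemma gives
\[
\E_i\log\frac{\det G_i}{\det G_{i-1}}\ \ge\ \pi_i\log\Big(1+\frac{s_i^2}{\theta\pi_i}\Big)\ \ge\ \frac{s_i^2}{10\theta}\log11\ \ge\ \frac{s_i^2}{5\theta}.
\]
The second inequality uses \eqref{eq:pi} and the monotonicity of $\pi\mapsto\pi\log(1+y/\pi)$. If $s_i=0$, the resulting bound holds because $G_i\succeq G_{i-1}$.

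Given the $m$ coordinates, $\E G_n\preceq I+\theta^{-1}\sum_ia_i\otimes a_i$. Concavity and monotonicity of $\log\det$, followed by Lemma \ref{lem:sub}, yield
\begin{equation}\label{eq:key}
\sum_i\E s_i^2\le5\theta\,\E\log\det G_n\le5\theta\sum_k\log\Big(1+\frac{\lambda_k}\theta\Big)=5\eps^2\Phi_\eps .
\end{equation}

Finally, we count reads. Let $D$ be the number of promoted atoms. By \eqref{eq:pi} and \eqref{eq:key},
\[
\E D\le\frac{10\eps^2\Phi_\eps+n\eps}{5\theta}\le\frac{2\Phi_\eps+n/\eps}N .
\]
Since $\dim U\le D$ throughout, the prediction and promotion steps use at most $2n+D(n\log(1/\eps)+m)\le2n+CLND$ reads. This has expectation $O(L(n/\eps+\Phi_\eps))$. In the correction step for atom $i$, Equations \eqref{eq:fit} and \eqref{eq:clip} give $\E_i\hat s^2=\E_i\|a_i-\tilde p\|^2\le2s_i^2+\eps$. By \eqref{eq:sizes} and \eqref{eq:key}, the expected number of reads in all correction steps is at most
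\[
C\ell\sum_i\Big(\frac1\eps+\frac{\E s_i^2}{\eps^2}\Big)\le C\ell\Big(\frac n\eps+5\Phi_\eps\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use one family of instances for Theorems \ref{thm:lower} and \ref{thm:pull}. Let $\Lambda=\log(200n)$. Fix $1\le n_0\le n$, an amplitude $\tau\in(0,1]$, and $b$ disjoint blocks of $W$ coordinates each. Let $\gamma=bW/d$ be the fraction of coordinates covered by the blocks, and suppose that
\begin{equation}\label{eq:cond}
8\eps\le\gamma\tau\le\eps\sqrt{b/(2\Lambda)} .
\end{equation}
For $\xi\in\{-1,1\}^{n_0\times b}$, let row $i\le n_0$ of $X$ equal $\tau\xi_{il}$ on block $l$, and let all other entries be zero. Under $P_0$ the signs are independent and uniform. The distributions $P_i^+$ and $P_i^-$, for $i\le n_0$, differ from $P_0$ only in that the signs in row $i$ have mean $\beta$ and $-\beta$ respectively, where $\beta=4\eps/(\gamma\tau)\le1/2$.

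\begin{lemma}\label{lem:hard}
Suppose that an algorithm never makes more than $M$ reads inside the blocks, and returns an $\eps$-optimal atom with probability at least $0.8$ under every $P_i^\pm$. Then $M\ge n_0\gamma^2\tau^2/(96\eps^2)$.
\end{lemma}

\begin{proof}
Under $P_i^\pm$, $\E\mu_i=\pm4\eps$, and every other $\mu_{i'}$ has expectation zero. By Hoeffding's inequality and \eqref{eq:cond}, all of them are within $\eps$ of their expectations except with probability $2n\exp(-b\eps^2/(2\gamma^2\tau^2))\le0.01$. When they are, atom $i$ is the only $\eps$-optimal atom under $P_i^+$ and is not $\eps$-optimal under $P_i^-$. The algorithm therefore returns $i$ with probability at least $0.79$ under $P_i^+$ and at most $0.21$ under $P_i^-$.

One of these probabilities differs by at least $0.29$ from the corresponding probability under $P_0$. By Pinsker's inequality, the relative entropy of the algorithm's transcript under $P_0$ with respect to that alternative is at least $2(0.29)^2>1/6$. Let $M_i$ be the number of distinct signs revealed in row $i$. By the chain rule, the same relative entropy equals
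\[
-\tfrac12\log(1-\beta^2)\,\E_{P_0}M_i\le\beta^2\,\E_{P_0}M_i .
\]
Summing over $i\le n_0$ gives $M\ge n_0/(6\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Stop the algorithm, with an arbitrary output, before it exceeds $100Q$ reads. By Markov's inequality, it still succeeds with probability at least $0.89$ on $\mathcal X(\lambda)$.

First, we show that $Q\ge cn/\eps$. Let $W=\lceil2\eps d\rceil\le3\eps d$, and form $b=\lfloor d/W\rfloor\ge1/(6\eps)$ disjoint blocks of size $W$. Choose a row and a block uniformly at random. Let $X$ be $1$ on that block of that row and $0$ elsewhere. Its spectrum has the single nonzero term $W/d\le\lambda_1$, and the chosen row is its only $\eps$-optimal atom. Compare the execution on $X$ with the execution on the zero matrix that uses the same random choices. They agree unless the latter reads the chosen block of the chosen row. Hence $0.89\le100Q/(nb)+1/n$, and the claim follows since $n\geq2$.

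Next, let $n_0\le n$, $b\le d$ and $k=\min\{n_0,b\}$. We claim that, for an absolute constant $C_0\ge2$ and every $\tau\geq0$,
\begin{equation}\label{eq:claim}
\tau^2\le\min\Big\{1,\ \frac{b\eps^2}{2\Lambda},\ \frac{b\lambda_k}{C_0\max\{n_0,b\}}\Big\}
\quad\Longrightarrow\quad Q\ge c\,\frac{n_0\tau^2}{\eps^2}.
\end{equation}
If $\tau<16\eps$, this follows from $Q\ge cn/\eps$. Otherwise take $W=\lfloor d/b\rfloor$, so that $\gamma\in[1/2,1]$ and \eqref{eq:cond} holds.

An $n_0\times b$ matrix of independent uniform signs has operator norm at most $C(\sqrt{n_0}+\sqrt b)$ with probability at least $0.99$ \cite[Theorem 4.4.5]{vershynin}. Replacing one row changes this norm by at most $2\sqrt b$. The nonzero eigenvalues of $XX^T/d$ are those of $\tau^2(W/d)\xi\xi^T$, and there are at most $k$ of them. Under each $P_i^\pm$, with probability at least $0.99$, they are therefore all at most $C_0\tau^2\max\{n_0,b\}/b\le\lambda_k$, in which case $X\in\mathcal X(\lambda)$. So the stopped algorithm succeeds with probability at least $0.8$, and Lemma \ref{lem:hard} proves \eqref{eq:claim}.

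Finally, fix $k\le\min\{n,d\}$ and apply \eqref{eq:claim} twice:
\[
(n_0,b)=(k,d),\quad\tau^2=\frac{\min\{\lambda_k,1\}}{C_0\Lambda};
\qquad\qquad
(n_0,b)=(n,k),\quad\tau^2=\frac{k\min\{\lambda_k,n\eps^2\}}{C_0\Lambda n}.
\]
The first choice is admissible because $d\eps^2\ge1$, and the second because $k\lambda_k\le n$. Adding the two conclusions gives
\[
k\min\{\lambda_k,\theta\}\le k\min\{\lambda_k,1\}+k\min\{\lambda_k,n\eps^2\}\le C\Lambda\eps^2Q .
\]
Divide by $k$ and sum over $k$. This yields
\[
\Phi_\eps(\lambda)\le\frac{\log(1+n)}{\eps^2}\sum_k\min\{\lambda_k,\theta\}\le CQ\log^3n .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact}}

\begin{proof}
Let $\mathcal E$ be the event that every round achieves its stated accuracy. Its probability is at least $1-\sum_t\delta/(2t^2)\ge1-\delta$. Suppose that all rounds before round $t$ were accurate. Then $i^*$ has survived, and every survivor has $\Delta_i\le4\cdot2^{-(t-1)}$ and so lies in $\mathcal C_t$. For $t=1$ this holds because $\Delta_i\le2$. Round $t$ can then take place only if $\Delta\le8\cdot2^{-t}$. Theorem \ref{thm:upper} bounds its conditional expected cost, and $\Phi_{2^{-t}}$ of the survivors is at most $\Phi_{2^{-t}}(X_t)$. Summing over $t$ proves the displayed bound.

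In these rounds $|\mathcal C_t|\le2|\mathcal C_t\setminus\{i^*\}|$, and each $i\in\mathcal C_t\setminus\{i^*\}$ has $2^t\le8/\Delta_i$. Hence
\[
\sum_t2^t|\mathcal C_t|\le C\sum_{i\ne i^*}\frac1{\Delta_i},\qquad
\sum_t4^t\le\frac C{\Delta^2},\qquad
4^t\sqrt{|\mathcal C_t|}\le C\Big(\sum_{i\ne i^*}\Delta_i^{-4}\Big)^{1/2}.
\]
Parts (a) and (b) now follow from \eqref{eq:phibounds}, because rank bounds and factor models pass to submatrices.

For part (c), a round with $4^t\le d$ costs $\tilde O(4^t|\mathcal C_t|)$, and these costs sum to the stated bound. On $\mathcal E$, every atom in a later round has $\Delta_i\le8/\sqrt d$. By caching, each such atom is read at most $d\le64\min\{\Delta_i^{-2},d\}$ times. We charge the reads of $i^*$ to the second-best atom.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pull}}

\begin{proof}
Let $\gamma_0=\eps\sqrt{r/(2\Lambda)}$. The hypotheses give $16\eps\le\gamma_0\le1$ and $\gamma_0d/r\ge1$. Use the family of Lemma \ref{lem:hard} with $n_0=n$, $\tau=1$, $b=r$ and $W=\lfloor\gamma_0d/r\rfloor$. Then $\gamma\in[\gamma_0/2,\gamma_0]$, so \eqref{eq:cond} holds. Replace the zeros outside the blocks by ones. This adds the same constant to every $\mu_i$ and reveals nothing about the signs, so the lemma still applies. Every instance is now a sign matrix of rank at most $r+1$.

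Fix an instance. We claim that, with probability at least $0.98$, at most $10^4\gamma Q$ pulls fall inside the blocks. If the coordinates are drawn afresh, the expected number of such pulls is at most $\gamma Q$, and Markov's inequality applies.

If the coordinates are shared, let $H_s$ count how many of the first $s$ terms of the sequence fall inside the blocks. The running means $H_s/s$ form a nonnegative reverse martingale with expectation $\gamma$. By Doob's maximal inequality, $H_s\le100\gamma s$ for all $s$ with probability at least $0.99$. Also, the algorithm makes at most $100Q$ pulls with probability at least $0.99$. When both events occur, summing over the atoms proves the claim.

Stop the algorithm before it exceeds $10^4\gamma Q$ reads inside the blocks. It still succeeds with probability at least $0.88$, so Lemma \ref{lem:hard} gives $10^4\gamma Q\ge n\gamma^2/(96\eps^2)$. Thus $Q\ge cn\gamma_0/\eps^2$, as required.
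\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}

We first specify Fast\alg. A \emph{sketch} of a squared Euclidean norm $\|z\|_2^2$ is the number $\|\Pi z\|_2^2$, where $\Pi$ has $\lceil16\ell\rceil$ rows and independent $\mathcal N(0,2/\lceil16\ell\rceil)$ entries. Its expectation is $2\|z\|_2^2$. Since $\Pr(\chi_s^2\le s/2)\le e^{-s/16}$, it is at least $\|z\|_2^2$ except with probability $e^{-\ell}$.

\textbf{Setup:} Form $K$ as in \eqref{eq:kernel}, and let
\[
\kappa=\tr K,\qquad T=\lfloor\kappa/\eps\rfloor+1,\qquad w_j=\frac1{2m}+\frac{K_{jj}}{2\kappa}.
\]
If $K=0$, take $w_j=1/m$. Since $\kappa\le\tr\hat S/(2\eps)\le1/(2\eps)$, we have $T\le m$. Draw the following independently, given $K$, and use them for all atoms:
\begin{itemize}
\item the indices for iteration \eqref{eq:kacz};
\item a pilot list and a main list, each of $m$ independent indices with law $w$;
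\item a sketching matrix for step 1 below, and one for each possible value of $T_1\le m$ in step 2.
\end{itemize}

\textbf{Processing an atom $a$:} Let $p=\frac1T\sum_{t=0}^{T-1}p_t$ and $R(j)=(a(j)-p(j))/(mw_j)$. Neither vector is formed explicitly. In the steps below, $T_1$ and $T_2$ are the smallest powers of two that satisfy \eqref{eq:sizes}.
\begin{enumerate}
\item Let $\rho$ be a sketch of $\|p\|_K^2$, and set $B=2+\sqrt{\kappa\rho}$.
\item Let $\hat s^2$ be a sketch of the mean square of $R$ over the first $T_1$ pilot indices.
\item Return $\avg(p)$ plus the average of $R$ over the first $T_2$ main indices.
\end{enumerate}
If $T_1$ or $T_2$ exceeds $m$, we instead read all of $a$ and return $\avg(a)$.

\begin{proof}
First, we prove correctness. For $J\sim w$ and fixed $p$,
\[
\E R(J)=\avg(a)-\avg(p),\qquad \E R(J)^2\le2\|a-p\|^2 ,
\]
because $mw_j\ge1/2$. If $K\neq0$, the Cauchy--Schwarz inequality gives $|p(j)|\le\sqrt{mK_{jj}}\,\|p\|_K$, and the AM--GM inequality gives $mw_j\ge\sqrt{mK_{jj}/\kappa}$. If $K=0$, then $p=0$. In both cases
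\[
|R(j)|\le2+\sqrt\kappa\,\|p\|_K\qquad\text{for all }j .
\]
Thus $B$ bounds $|R|$ unless the first sketch underestimates. Note that $B$ is independent of both lists given $K$, and that $T_2$ is independent of the main list. The two sketches and Lemma \ref{lem:mean} together fail with probability at most $5e^{-\ell}=\delta/(2n)$. Otherwise the output is within $\eps/2$ of $\avg(a)$. A union bound over the atoms, which needs no independence between them, and Lemma \ref{lem:sub} complete this part.

Next, we describe the implementation. Let $y$ be the vector of the $T-1$ entries of $a$ read by \eqref{eq:kacz}. Then $p=Fy$ for a matrix $F$ that is the same for all atoms. Running \eqref{eq:kacz} on coefficient vectors computes $F$ in $O(mT^2)$ time. We have $\|p\|_K^2=\|m^{-1/2}(K^+)^{1/2}Fy\|_2^2$. On a prefix of either list, the vector of values of $R$ is $\Gamma(y'-F'y)$. Here $y'$ holds the entries of $a$ on the prefix, $F'$ holds the corresponding rows of $F$, and $\Gamma$ is diagonal with entries $1/(mw_j)$.

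During setup we multiply these linear maps by the sketching matrices and averaging vectors, for every prefix whose length is a power of two. The whole setup takes $O(m^3)=O(L^3\eps^{-6})$ time. An atom then takes $O(\ell(T+T_1)+T_2)$ time, where $T_2$ is taken to be $0$ if $T_1>m$. This bound also covers the case in which $a$ is read in full.

We now bound the expected time for an atom $a$, given $K$. Define
\[
g(a)=\langle a,(K+\eps I)^{-1}a\rangle,\qquad u=K(K+\eps I)^{-1}a .
\]
Diagonalizing $K$ shows that $\|u\|_K^2+\|a-u\|^2/\eps=g(a)$. Suppose $K\ne0$. Summing Lemma \ref{lem:kacz} over the steps, and using $T-1\le\kappa/\eps\le T$, gives
\begin{align*}
\E\|p_t-u\|_K^2&\le\|u\|_K^2+\frac t\kappa\|a-u\|^2\le g(a)\qquad(t<T),\\
\frac1T\sum_{t<T}\E\|p_t-u\|^2&\le\frac\kappa T\|u\|_K^2+\|a-u\|^2\le\eps g(a).
\end{align*}
By convexity and the triangle inequality,
\[
\E\|p\|_K^2\le4g(a),\qquad\E\|a-p\|^2\le4\eps g(a).
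\]
These two bounds also hold when $K=0$. It follows that $\E B\le2+\sqrt{8\kappa g(a)}\le2+\kappa+2g(a)$ and $\E[\hat s^2\mathbf 1_{T_1\le m}]\le16\eps g(a)$. By \eqref{eq:sizes}, the expected time for the atom is
\begin{equation}\label{eq:atomtime}
O\big(\ell^2(1+\kappa+g(a))/\eps\big).
\end{equation}

Finally, we average over $K$ and over the atoms. The function $f(x)=\sqrt{x+\eps^2}-\eps$ is concave with $f(0)=0$, and $\kappa=\tr f(\hat S)$. Given the $m$ coordinates, $\E\hat S=\frac1n\sum_ia_i\otimes a_i$. Jensen's inequality and Lemma \ref{lem:sub} therefore give
\[
\E\kappa\le\sum_kf(\lambda_k/n)=\frac{\eps\Psi_\eps}n .
\]
Let $a$ be one more independent uniformly random row, and let $S'=(h\hat S+a\otimes a)/(h+1)$. The same argument shows that $\E\tr f(S')\le\eps\Psi_\eps/n$. Since $a\otimes a\preceq I$ and $h\ge\eps^{-2}$, we have $S'+\eps^2I\preceq2(\hat S+\eps^2I)$. The $h+1$ rows in $S'$ are exchangeable, so
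\begin{align*}
\frac1n\sum_i\E g(a_i)=\E\langle a,(\hat S+\eps^2I)^{-1/2}a\rangle
&\le\sqrt2\,\E\langle a,(S'+\eps^2I)^{-1/2}a\rangle\\
&=\sqrt2\,\E\tr\big[S'(S'+\eps^2I)^{-1/2}\big]\le\frac{2\sqrt2\,\eps\Psi_\eps}n .
\end{align*}
The last step uses $x/\sqrt{x+\eps^2}\le2f(x)$. Summing \eqref{eq:atomtime} over the atoms gives expected time $O(L^2(n/\eps+\Psi_\eps))$ after setup.
\end{proof}

\end{document}
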